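\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Prb}{\mathrm{Pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\un}{\mathsf{un}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\dead}{\mathsf{dead}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\para}[1]{\smallskip\noindent{\em #1}}
\newcommand{\bpara}[1]{\smallskip\noindent{\bf #1}}

\title{A Sharp Noise Threshold for Parity Objectives in\\ Markov Decision Processes with Probabilistic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study controller synthesis for a finite stochastic system whose state is read through a sensor that flips each bit independently, with a positive probability of at most $q$. Let $p\le 1/2$ be a lower bound on the nonzero transition probabilities. We show that decidability changes exactly at $q=p/(1+p)$, a threshold that does not involve the number of bits. Below it, almost-sure, limit-sure and positive winning for parity objectives on the states are EXPTIME-complete, and the optimal winning probability can be approximated to any precision. From the threshold on, the three problems are undecidable and approximation is impossible. The algorithms come from an equivalence between noise and delay: below the threshold, the controller wins with probability arbitrarily close to~1 if and only if, for every delay, it wins almost surely with exact but delayed observations. The algorithms apply to every full-support sensor that satisfies a likelihood-ratio condition. The qualitative ones also allow a fully informed adversary who can change the transition probabilities but not their supports.
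\end{abstract}

\section{Introduction}

A controller learns about the system it controls through sensors, and sensors make mistakes. Over a bounded horizon a good sensor is almost as useful as a perfect one. A reactive controller, however, runs forever, so every pattern of errors eventually occurs. The synthesis problem asks whether an $\omega$-regular specification can still be met, and with what probability.

Chatterjee, Chmel\'{\i}k and Majumdar~\cite{CCM12} introduced \emph{games with probabilistic uncertainty} to study this question. Their motivating example is a state whose bits are all visible, each being flipped with a known probability. They related this model to partial-observation games and to partially observable Markov decision processes (POMDPs). The undecidability results for POMDPs~\cite{BBG08} then carry over, in particular for positive B\"uchi and almost-sure parity winning. The same holds for limit-sure winning~\cite{GO10} and for approximating the value~\cite{MHC03}. But the sensor in their hardness reduction outputs a uniformly random member of an observation class, so it says nothing about which member is the true state. The reduction therefore leaves open what happens for the accurate sensors that motivated the model.

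Several decidable classes of POMDPs have been found since. In \emph{revealing} POMDPs the controller occasionally learns the state with certainty~\cite{BFG25,ACLS25}. In \emph{posterior-deterministic} POMDPs~\cite{FGK26}, which include multiple-environment MDPs~\cite{RS14}, a state that is once known remains known. Bit-flip noise falls outside these classes: a reading never excludes any state, and posterior-determinism would force the transitions to be deterministic. Informative noisy sensors are covered by the work on \emph{observable} and \emph{decodable} POMDPs~\cite{GMR22,DJS26}, but that work concerns finite horizons and its error bounds grow with the horizon.

In this paper we determine how accurate the sensor must be. Suppose that the nonzero transition probabilities are at least $p\le1/2$, and that each bit is flipped with a probability in $(0,q]$. Our main result is that synthesis for parity objectives on the states is decidable if and only if
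\[
q<\frac{p}{1+p}.
\]
For systems driven by fair coins the threshold is $1/3$. The condition is on single bits, so it allows sensors that almost never report the whole state correctly.

On the decidable side we treat all \emph{subcritical} sensors. These give positive probability to every reading, and make the reading $t$ more than $1/p$ times as likely in state $t$ as in any other state. For such sensors we show that noise is equivalent to unbounded \emph{delay}, in two senses. First, limit-sure winning under noise coincides with almost-sure winning under every observation delay (Theorem~\ref{thm:qual}). Second, the advantage of also being told the true state $d$ steps late tends to zero as $d$ grows, even over an infinite horizon (Theorem~\ref{thm:value}). It follows that the value can be approximated, and that almost-sure, limit-sure and positive winning can be decided in exponential time from the transition graph and the priorities alone. The qualitative results allow an adversary who sees everything and can bias the transitions but cannot disable them. The result on values assumes that there is no adversary. On the undecidable side we show that these problems become unsolvable already at $q=p/(1+p)$ (Theorem~\ref{thm:main} and Table~\ref{tab:summary}).

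The threshold comes from a comparison of two rare events. Suppose that the controller waits until its readings spell a chosen path of length $T$. The system follows that path with probability at least $p^T$. A run that avoids the path altogether produces the same readings with a likelihood that is smaller by a factor of at least $((1-q)/q)^T$. If $q/(1-q)<p$, a long match is thus strong evidence that the run has met the path. The main work is to show that evidence of this kind can replace delayed exact information, without errors accumulating over time.

We use several earlier ideas. Iterating an idempotent word and keeping its recurrent states is standard for probabilistic automata~\cite{GO10,FGKO15}; here the sensor also lets the controller select transient states. Pumping arguments for unbounded delay come from delay games~\cite{HKT12,KZ16}. They were applied to sure winning under all delays in~\cite{FKWZ25}, and our EXPTIME lower bound adapts the construction of~\cite{KZ16}. MDPs with a fixed delay reduce to finite MDPs~\cite{KE03}, and revealing a past state is a known way to bound POMDP values from above~\cite{Hau00}. Conditioning on the last correct guess of the state resembles the decomposition in~\cite{DJS26}. Expressing a parity value through reachability of winning beliefs follows~\cite{ACLS25}. Comparing rare events by restarting goes back to~\cite{Fre81,CL89}.

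\section{Games with Probabilistic Uncertainty}

\para{Game structures.}
A game is a tuple $G=(L,\Sigma_I,\Sigma_O,\Delta,\un)$ as in~\cite{CCM12}, with $n=|L|\ge2$ locations, finite input and output alphabets, and rational probabilities. In step $j\ge0$ the game is in a location $X_j$. Player~1 (she) chooses a letter $a_j\in\Sigma_I$, and Player~2 (he) chooses $o_j\in\Sigma_O$. The location $X_{j+1}$ is drawn from the distribution $\Delta(X_j,a_j,o_j)$, and a \emph{reading} $Y_{j+1}\in L$ is drawn from the distribution $\un(X_{j+1})$. We call $\un$ the \emph{sensor}.\footnote{Each reading is drawn once and then remembered. This agrees with the informal description in~\cite{CCM12} and with the partial-observation game constructed there. The formula for cones in~\cite{CCM12}, taken literally, would redraw the past readings at every step. We omit the reading of the initial location, which is useless when that location is known.}

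\para{Strategies.}
Both players may randomize. Player~1 sees the letters and the readings. Player~2 sees the letters and the locations, and if he is \emph{all-powerful} he also sees the readings. Our results hold for both kinds of Player~2. A game with $|\Sigma_O|=1$ is a \emph{one-player game}. We write $G_0$ for the one-player game obtained from $G$ by fixing some output letter.

\para{Objectives and winning modes.}
Every location has a nonnegative integer priority. The parity objective $\Phi$ asks that the least priority seen infinitely often be even. B\"uchi and coB\"uchi objectives are special cases, and so are reachability and safety once the target or unsafe locations are made absorbing. For even $k$, let $L_k$ be the set of locations of priority at least $k$. The objective $\Phi_k$ asks to stay in $L_k$ and to see priority $k$ infinitely often.

Let $B\subseteq L$ be nonempty. Player~1 wins \emph{almost surely from $B$} if a single strategy wins with probability~1 from every location of $B$ against every strategy of Player~2. She wins \emph{limit-surely from $B$} if, for each $\delta>0$, the same holds with probability at least $1-\delta$. She wins \emph{positively} from a location if some strategy wins with positive probability against every strategy of Player~2. In a one-player game, the \emph{value} $V(b)$ is the supremum of her winning probabilities from the initial distribution $b$.

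\para{Fixed supports.}
A game has \emph{fixed supports} if the support of $\Delta(s,a,o)$ does not depend on $o$. One-player games have this property, and \emph{we assume it throughout}. A \emph{path} is a sequence $s_0a_0s_1a_1\ldots$ in which every transition has positive probability. For $w\in\Sigma_I^*$, we write $B\cdot w$ for the set of endpoints of paths that start in $B$ and are labelled $w$, and $s\cdot w$ for $\set{s}\cdot w$.

\para{Subcritical games.}
Let $p>0$ be a lower bound on the nonzero transition probabilities. A sensor is \emph{positive} if $\un(s)(t)>0$ for all $s,t$. Its \emph{confusion ratio} is
\[
\lambda=\max_{s\ne t}\frac{\un(s)(t)}{\un(t)(t)}.
\]
The game is \emph{subcritical} if its sensor is positive and $\lambda<p$. We then put $\theta=\lambda/p<1$.

For $0<p\le1/2$ and $0<q<1/2$, let $\cK(p,q)$ be the following class of games with fixed supports. The locations are the bit strings of some length, listed explicitly. The nonzero transition probabilities are at least $p$. The sensor flips the bits independently, each with a probability in $(0,q]$. Such a sensor has $\lambda\le q/(1-q)$, so every game in $\cK(p,q)$ is subcritical when $q<p/(1+p)$.

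\para{Known results.}
In a finite MDP with a parity objective, the value is computable and is attained by a pure memoryless strategy, and almost-sure winning depends only on the supports of the transitions~\cite{CY95,CJH04}. We use L\'evy's zero-one law and the conditional Borel--Cantelli lemma~\cite{Wil91}. The latter states that, almost surely, infinitely many events of an adapted sequence occur iff the sum of their conditional probabilities given the past diverges. We also use the following theorem.

\begin{theorem}[\cite{GO10,FGO11}]\label{thm:pfa}
Given a probabilistic finite automaton with transition probabilities in $\set{0,\frac12,1}$, it is undecidable whether it accepts words with probability arbitrarily close to~1.
\end{theorem}

\section{Delayed Observation}

In this section and the next we work in $G_0$ and assume only that the sensor is positive. Let $d\ge1$. A \emph{$d$-assisted} strategy chooses $a_j$ knowing the readings $Y_1,\ldots,Y_j$ and also the locations $X_0,\ldots,X_{j-d}$. It is \emph{$d$-delayed} if it ignores the readings. We write $V_d(b)$ for the value of $\Phi$ over $d$-assisted strategies, so that $V_d\ge V_{d+1}\ge V$. A \emph{history} of a strategy is a finite sequence of locations, letters and readings that has positive probability from its first location.

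\begin{lemma}\label{lem:mdp}
Let $b$ be a distribution with support $B$. The following assertions hold:
\begin{enumerate}
\item $V_d(b)$ is attained by a pure $d$-assisted strategy, and it is computable if $b$ is rational.
\item If $V_d(b)=1$, this strategy can be chosen to have a history from $B$ after which some $\Phi_k$ holds with probability~1.
\item $V_d(b)=1$ iff some $d$-delayed strategy wins almost surely from $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take as the state at time $j$ the location $X_{j-d}$ together with the last $d$ letters and readings. For $j<d$ take all letters and readings so far. By Bayes' rule, the law of the undisclosed locations given everything Player~1 has seen depends only on this state. We obtain a finite MDP, in which a state gets the priority of its location. This gives the first item. A pure memoryless strategy that wins almost surely reaches a bottom component whose least priority $k$ is even, which gives the second item.

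Since the sensor is positive, the successors of a state are obtained by taking any successor of its location under its oldest letter, and any new reading. These supports do not change if the readings are replaced by uniformly random ones, which Player~1 can sample herself. This gives the third item.
\qed
\end{proof}

Let $\sigma$ be a pure $d$-assisted strategy and let $0\le j-i<d$. The readings $Y_1,\ldots,Y_j$ and the locations $X_0,\ldots,X_{i-1}$ determine the letters $a_0,\ldots,a_j$. As the sensor is positive, we may therefore replace $X_i,\ldots,X_j$ in a history of $\sigma$ by any other continuation along the same letters, and we still have a history of $\sigma$. Such histories can be merged.

\begin{lemma}\label{lem:merge}
For each $t\in B$, let $H_t$ be a history of $\sigma$ of length $j$ that ends in $t$. Suppose that these histories have the same readings and the same locations $X_0,\ldots,X_{i-1}$. Then there is a pure $(d-j+i)$-assisted strategy that plays from each $t\in B$ as $\sigma$ does after $H_t$.
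\end{lemma}
\begin{proof}
At time $j+l$, the strategy $\sigma$ needs the locations up to index $j+l-d$. If this index is below $i$, these locations are common to all $H_t$. Otherwise $l\ge d-j+i$. The new strategy has then been told its initial location $t$, so it knows $H_t$. It has also been told all later locations that $\sigma$ needs.
\qed
\end{proof}

\section{Reduction: Delayed Observation to Certificates}

We now define a finite certificate that depends only on the transition graph and the priorities. We show that it exists whenever Player~1 wins under all delays.

\bpara{Moves and classes.}
A \emph{move} from a nonempty set $B$ is a pair of words $(w,e)$, with $e$ nonempty, such that $C=B\cdot w$ satisfies
\[
C\cdot e=C\qquad\text{and}\qquad s\cdot ee=s\cdot e\quad\text{for all }s\in C.
\]
The move \emph{meets} the locations of the sets $B\cdot x$, where $x$ is a prefix of $we$. These are all the locations that can be visited while playing $wee\ldots$ from $B$. The \emph{results} of the move are the sets $s\cdot e$ with $s\in C$ and $s\in s\cdot e$. Its \emph{classes} are the nonempty sets $D\subseteq C$ with $t\cdot e=D$ for all $t\in D$.

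The classes of a move are pairwise disjoint, and each of them is a result. Every set $s\cdot e$ with $s\in C$ contains a class: take an inclusion-minimal set among the $t\cdot e$ with $t\in s\cdot e$. Intuitively, Player~1 can try to confine the location to a result of her choice, and if she fails she can still find out in which class the play has ended up.

For $K\subseteq L$, a nonempty set $D$ is a \emph{$K$-class} if there is a nonempty word $e$, called a \emph{word of $D$}, such that $t\cdot e=D$ for all $t\in D$ and $D\cdot x\subseteq K$ for all prefixes $x$ of $e$. An $L$-class is simply called a class.

\bpara{Chains and certificates.}
Let $\cF$ be a family of sets. A move is \emph{$(K,\cF)$-safe} if it meets only locations of $K$ and all its classes belong to $\cF$. A \emph{$(K,\cF)$-chain} from $B_0$ to $B_r$, with $r\ge0$, consists of sets $B_0,\ldots,B_r$ and $(K,\cF)$-safe moves $(w_i,e_i)$ from $B_{i-1}$ that have $B_i$ as a result. We define the following greatest fixed points.
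\begin{itemize}
\item For even $k$, let $\cG_k$ be the largest family $\cF$ of $L_k$-classes such that every $D\in\cF$ has an $(L_k,\cF)$-chain to a set from which some $(L_k,\cF)$-safe move meets a location of priority $k$. Put $\cG=\bigcup_k\cG_k$.
\item Let $\cH$ be the largest family $\cF$ of classes such that every $D\in\cF$ has an $(L,\cF)$-chain to a member of $\cG$. Note that $\cG\subseteq\cH$.
\end{itemize}
A set is \emph{certified} if it has a move all of whose classes belong to $\cH$.

\begin{lemma}\label{lem:exp}
The certified sets can be computed in exponential time.
\end{lemma}
\begin{proof}
Fix $K$ and $B$. A search among subsets finds the sets $C=B\cdot w$ that are reachable within $K$. A search among at most $2^{n^2}$ relations then finds the relations $\set{(s,t)\mid s\in C,\ t\in s\cdot e}$ for the nonempty words $e$ that keep $C$ within $K$. This relation determines whether $(w,e)$ is a move, and what its results and classes are. Each fixed point is reached after at most $2^n$ deletions.
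\qed
\end{proof}

\bpara{From paths to chains.}
By Ramsey's theorem, fix $N$ such that every colouring of the pairs from $\set{0,\ldots,N}$ with $n^22^{n^2}$ colours has a monochromatic triangle. The \emph{windows} of a path $s_0a_0s_1\ldots$ are the sets
\[
S[i,j]=s_i\cdot a_i\ldots a_{j-1}\qquad(i\le j\le i+2N).
\]
The path is \emph{$\cF$-guarded from $B$} if $s_0\in B$, and $\cF$ contains all windows and all sets $B\cdot a_0\ldots a_{j-1}$ with $j\le2N$. All indices are bounded by the length of the path.

\begin{lemma}\label{lem:chain}
Let $\cF$ be a family of subsets of $K$ that is closed under nonempty subsets. Every path of length at least $N$ that is $\cF$-guarded from $B$ yields a nonempty $(K,\cF)$-chain from $B$, whose words $w_1e_1w_2e_2\ldots$ spell a prefix of the letters of the path. Moreover:
\begin{enumerate}
\item If the path has finite length $T$, the chain ends in a window $S[i,j]$ with $T-N\le i<j\le T$.
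\item If the path is infinite, so is the chain, and its moves meet every location of the path. For $r\ge2$ and every prefix $x$ of $w_re_r$, the set $B_{r-1}\cdot x$ is a window $S[i,j]$ with $i\ge(r-2)N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut the path into blocks of length $N$. In the finite case, add the remainder to the first block. Colour a pair $i<j$ by $s_i$, $s_j$ and the reachability relation of the word $a_i\ldots a_{j-1}$. Choose a monochromatic triangle $i_r<j_r<l_r$ within the last $N$ steps of block $r$. Its three locations are equal, and its three words have the same relation $R$, so $R\circ R=R$.

Put $l_0=0$. Let $w_r$ be the word between positions $l_{r-1}$ and $j_r$, let $e_r$ be the word between $j_r$ and $l_r$, and let $B_r=S[j_r,l_r]$. Since $w_r$ ends in a word with relation $R$, the pair $(w_r,e_r)$ is a move from $B_{r-1}$. Since $s_{j_r}=s_{l_r}$, the set $B_r$ is one of its results. The sets traversed by the first move have the form $B\cdot a_0\ldots a_{j-1}$ with $j\le2N$. Those traversed by a later move $r$ are windows that start at $j_{r-1}$. They all belong to $\cF$, and hence so do the classes of the moves.
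\qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $b$ has support $B$ and $V_d(b)=1$ for all $d$, then $B$ is certified.
\end{lemma}
\begin{proof}
Let $\cL$ be the family of sets from which, for every $d$, some pure $d$-assisted strategy wins $\Phi$ almost surely. Define $\cL_k$ in the same way for $\Phi_k$. These families are closed under nonempty subsets, and $B\in\cL$ by Lemma~\ref{lem:mdp}. There are finitely many sets and objectives, so there is a $d_0$ such that winning for $d_0$ implies winning for all $d$. Put $d=d_0+2N$.

If a pure $d$-assisted strategy wins almost surely from a set $D$, it does so after each of its histories from $D$. By Lemma~\ref{lem:merge}, all its plays from $D$ are then $\cL$-guarded from $D$ if the objective is $\Phi$, and $\cL_k$-guarded from $D$ if it is $\Phi_k$.

Let $D$ be an $L_k$-class in $\cL_k$. Apply Lemma~\ref{lem:chain} to a winning play from $D$. We obtain an $(L_k,\cL_k)$-chain with a move that meets priority $k$, and the classes of its moves are $L_k$-classes. By the maximality of $\cG_k$, all $L_k$-classes in $\cL_k$ belong to $\cG_k$.

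Now let $D$ be a class in $\cL$. Take a play from $D$ through the history given by Lemma~\ref{lem:mdp}(2). It is $\cL$-guarded, and all its sufficiently late windows belong to some $\cL_k$. So its chain contains a move whose classes belong to $\cG_k$. A class of a move is also a result, so the chain can be made to end in $\cG$. By the maximality of $\cH$, all classes in $\cL$ belong to $\cH$.

Finally, apply Lemma~\ref{lem:chain} to an $\cL$-guarded play from $B$. The first move of the chain certifies $B$.
\qed
\end{proof}

\section{Reduction: Certificates to Noisy Observation}\label{sec:noise}

In this section $G$ is subcritical, and we turn a certificate into a strategy that uses only the sensor. All bounds on procedures hold conditionally on the entire past at the time the procedure starts, and against every all-powerful Player~2.

\bpara{Tests.}
Let $\kappa=\min_t\un(t)(t)$. Before a step, Player~1 may guess that the next location will be $t$. The \emph{test} of this guess \emph{passes} if the reading is $t$ and a fresh coin with bias $\kappa/\un(t)(t)$ shows heads. A correct guess passes with probability exactly $\kappa$, and a wrong guess with probability at most $\kappa\lambda$.

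\begin{lemma}\label{lem:ident}
Let $(w,e)$ be a move from $B$ and let $0<\delta<1$. There is a procedure of bounded length, the \emph{identification}, that plays $we^j$ for some $j\ge1$ and then either names a class of the move or gives up. It has the following properties:
\begin{enumerate}
\item From any location, the probability that it names a class not containing the final location is at most $\delta$.
\item From a location in $B$, the probability that it gives up is at most $\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each class $D$ fix a location $t_D\in D$ and a cycle at $t_D$ labelled $e$. After playing $w$, Player~1 makes up to $J$ trials. In a trial she chooses a class $D$ uniformly at random and plays $e$. She then plays $e^M$, testing the guess that the play follows the cycle at $t_D$. If all $T=M|e|$ tests pass, she names $D$.

If at least one guess is correct, the trial ends in $D$, because $t_D\cdot e=D=D\cdot e$. So a trial names a wrong class with probability at most $(\kappa\lambda)^T$. If the procedure starts in $B$, every trial starts in some $s\in B\cdot w$, and $s\cdot e$ contains a class. The trial then names a class with probability at least $z=p^{|e|}(p\kappa)^T/n$. The choice $J=\lceil\ln(1/\delta)/z\rceil$ gives the second item. The first item holds for large $M$, since
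\[
J(\kappa\lambda)^T\le\big(np^{-|e|}\ln(1/\delta)+1\big)\,\theta^T .
\]
\qed
\end{proof}

The next procedure tries to follow a whole chain. It rarely succeeds, so its error has to be small relative to its probability of success.

\begin{lemma}\label{lem:attempt}
Fix a $(K,\cF)$-chain from a $K$-class $B_0$ to a set $B_r$. There is a constant $c>0$ such that for every $\delta\in(0,\frac12]$ there are a procedure of bounded length, the \emph{attempt}, and an event called a \emph{miss}, as follows. The attempt either \emph{succeeds} or is \emph{abandoned} at one of the moves. If it starts in $B_0$, then:
\begin{enumerate}
\item $\Prb(\text{miss})\le\delta\cdot\Prb(\text{success})$, and $\Prb(\text{success})$ has a positive lower bound that depends only on the game, the chain and $\delta$.
\item Without a miss, the play stays in $K$. It ends in $B_r$ on success, and in $B_{i-1}\cdot w_i$ if the attempt is abandoned at move $i$.
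\item $\Prb(\text{success, no miss, final location }t)\ge c\cdot\Prb(\text{success})$ for every $t\in B_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_0$ be a word of $B_0$. For $0\le i\le r$, write $B_i=s_i\cdot e_i$ with $s_i\in B_i$. Player~1 first plays $e_0$ without tests. In stage $i=1,\ldots,r$ she plays $e_{i-1}w_ie_i^{M_i}$. During this stage she tests a fixed path that leads from $s_{i-1}$ to $s_i$ under $e_{i-1}w_i$ and then repeats a cycle at $s_i$ labelled $e_i$. If some test has failed by the end of stage $i$, she abandons the attempt at move $i$. If all stages pass, she plays $e_r$ without tests and succeeds.

A miss occurs at stage $i$ if all tests up to the end of that stage pass, although every guess during $e_i^{M_i}$ is wrong. One correct guess during $e_i^{M_i}$ puts the location in $B_i$ at the end of the stage. Since $B_i\cdot e_i=B_i$, the second item follows by induction on $i$.

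Number the tests $1,\ldots,T$, and let stage $i$ end with test $T_i$. Let $z_j$ be the probability that the first $j$ tests pass and guess $j$ is correct. Let $z_0\ge p^{|e_0|}$ be the probability of being in $s_0$ after the initial $e_0$. Then $z_{j+1}\ge p\kappa z_j$. For $l\le j$, consider the event that the first $j$ tests pass and the guesses $l+1,\ldots,j$ are all wrong. Splitting according to the last correct guess, if there is one, bounds its probability by
\begin{equation}\label{eq:touch}
(\kappa\lambda)^j+\sum_{m=1}^{l}z_m(\kappa\lambda)^{j-m}
\ \le\ z_j\,p^{-|e_0|}\sum_{m=0}^{l}\theta^{j-m}
\ \le\ A\,z_j\,\theta^{j-l},
\qquad A=\frac{p^{-|e_0|}}{1-\theta}.
\end{equation}
Hence a miss at stage $i$ has probability at most
\[
A\,z_{T_i}\theta^{M_i}\ \le\ A\,z_T\,(p\kappa)^{-(T-T_i)}\,\theta^{M_i}.
\]
The number $T-T_i$ depends only on $M_{i+1},\ldots,M_r$. So we can choose $M_r,M_{r-1},\ldots,M_1$, in this order, to make each bound at most $\delta z_T/r$. Since $\Prb(\text{success})\ge z_T\ge p^{|e_0|}(p\kappa)^T$, the first item follows.

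With probability at least $(1-\delta)z_T\ge z_T/2$, all tests pass, there is no miss, and the location before the final $e_r$ is $s_r$. That word then leads to any given $t\in B_r$ with probability at least $p^{|e_r|}$. By~(\ref{eq:touch}) with $l=j=T$ we have $\Prb(\text{success})\le Az_T$. So the third item holds with $c=p^{|e_r|}/(2A)$.
\qed
\end{proof}

An attempt abandoned at move $i$ will always be followed by the identification for the move $(\varepsilon,e_i)$ from $B_{i-1}\cdot w_i$, where $\varepsilon$ is the empty word. This move has the same classes as $(w_i,e_i)$. A \emph{fault} is any of the following: an identification names a class that does not contain the location; an identification that started in its intended set gives up; an attempt that started in its class has a miss.

\begin{lemma}\label{lem:sound}
Player~1 wins limit-surely from every certified set $B$.
\end{lemma}
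\begin{proof}
We give every $D\in\cH$ a \emph{route}, which consists of a chain and a final move. For $D\in\cG$, let $k(D)$ be the largest $k$ with $D\in\cG_k$, and take the chain and the move from the definition of $\cG_{k(D)}$. For $D\notin\cG$, take an $(L,\cH)$-chain to some $D'\in\cG$, and the move $(\varepsilon,e)$ for a word $e$ of $D'$. The only class of this move is $D'$.

\para{The strategy.}
Player~1 begins with the identification for a move that certifies $B$. She then plays \emph{episodes}. An episode starts with the attempt for the route of the class named last. It ends with an identification: the one for the final move if the attempt succeeded, and the one described above otherwise. The $l$-th identification uses the parameter $\delta2^{-l}$. An attempt that is preceded by $j-1$ successes uses the parameter $\delta2^{-j}$. If an identification gives up, she continues arbitrarily.

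\para{Faults are rare.}
The expected number of faults of identifications is at most $2\delta$. By Lemma~\ref{lem:attempt}(1), the expected number of faults of attempts is at most the expected sum of the parameters of the successful attempts, which is at most $\delta$. So the expected number of faults is at most $3\delta$.

\para{Plays without faults are winning.}
We show that, almost surely, $\Phi$ holds whenever some episode starts in its class and no fault occurs from then on. In that case all later episodes start in their classes. Infinitely many of them succeed, because the probability of success is bounded below as long as the parameter is unchanged.

After a success the next class belongs to $\cG$. An episode for $D\in\cG$ stays in $L_{k(D)}$ and ends by naming a class in $\cG_{k(D)}$. Hence $k(D)$ never decreases, and it is eventually a constant $k$. From then on the play stays in $L_k$. By Lemma~\ref{lem:attempt}(3) and the choice of the final move, the conditional probability that such an episode visits priority $k$ is at least a fixed positive multiple of its conditional probability of success. By the conditional Borel--Cantelli lemma, the latter probabilities have a divergent sum. So do the former, and by the same lemma priority $k$ is visited infinitely often.

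Thus the strategy wins with probability at least $1-3\delta$.
\qed
\end{proof}

\bpara{Almost-sure winning.}
To win almost surely, Player~1 must also recover from faults. This requires her to keep the set of all possible locations winning. For a family $\cC$ of nonempty sets, let $G[\cC]$ be the game with locations $(C,s)$, where $C\in\cC\cup\set{\dagger}$ and $s\in L$. The second component evolves and is read as in $G$. A letter $a$ changes $C$ to $C\cdot a$ if this set belongs to $\cC$, and to the absorbing symbol $\dagger$ otherwise. The priority of $(C,s)$ is that of $s$, except that it is~1 if $C=\dagger$.

The first component is a function of its initial value and the letters played, so Player~1 can sample a noisy reading of it herself. We may therefore add an independent positive reading of this component with confusion ratio below $p$, which makes $G[\cC]$ subcritical. We call $\cC$ \emph{stable} if $\set{C}\times C$ is certified in $G[\cC]$ for every $C\in\cC$.

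\begin{lemma}\label{lem:almost}
Player~1 wins almost surely from $B$ iff $B$ belongs to a stable family.
\end{lemma}
\begin{proof}
Let $\cC$ be the family of sets from which she wins almost surely in $G_0$. It contains every set from which she does so in $G$. Consider a strategy that wins almost surely from $C$ in $G_0$. After any observed sequence with letters $w$, every location of $C\cdot w$ has positive probability, because the sensor is positive. Hence $C\cdot w\in\cC$. So the strategy never reaches $\dagger$, and it wins almost surely in $G_0[\cC]$. By Lemma~\ref{lem:complete}, $\cC$ is stable.

Conversely, let $\cC$ be stable with $B\in\cC$. Use the strategy of Lemma~\ref{lem:sound} in $G[\cC]$ from $\set{B}\times B$, with one change. When an identification gives up and the first component is $C$, Player~1 restarts with the identification for a move that certifies $\set{C}\times C$. The counters $j$ and $l$ keep their values.

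All sets used by this strategy have the true first component, even after a fault. No class in $\cH$ has first component $\dagger$, so no move used by the strategy meets $\dagger$. Hence a restart is always possible, and it always begins in its intended set. As before, the expected number of faults is at most $3\delta$, so almost surely there are finitely many. Consider an identification that starts after the last fault. Either it names a correct class, or it gives up and the restart names a correct class. The last part of the proof of Lemma~\ref{lem:sound} now shows that $\Phi$ holds almost surely.
\qed
\end{proof}

\begin{theorem}\label{thm:qual}
Let $G$ be a subcritical game with fixed supports and a parity objective. For every nonempty set $B$ the following assertions are equivalent:
\begin{enumerate}
\item Player~1 wins limit-surely from $B$ in $G$.
\item For every $d$, she wins almost surely from $B$ in $G_0$ with a $d$-delayed strategy.
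\item $B$ is certified.
\end{enumerate}
Limit-sure and almost-sure winning in such games depend only on the transition graph and the priorities, and can be decided in EXPTIME.
\end{theorem}
\begin{proof}
Let $b$ be uniform on $B$. The first assertion implies $V_d(b)=1$ for all $d$, which is equivalent to the second by Lemma~\ref{lem:mdp}. Lemmas~\ref{lem:complete} and~\ref{lem:sound} close the cycle, and Lemma~\ref{lem:exp} gives the complexity of limit-sure winning.

Limit-sure winning in $G[\cC]$ is monotone in $\cC$. So the largest stable family is found by starting with all nonempty sets and repeatedly deleting a set that violates stability. Although $G[\cC]$ is exponentially large, moves from $\set{C}\times C$ produce only sets of the form $\set{C'}\times B'$. On such a set, the relation of a word is described by the new first component and a relation on $L$. The algorithm of Lemma~\ref{lem:exp}, restricted to these sets, therefore runs in time exponential in the size of $G$.
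\qed
\end{proof}

\section{Approximation of the Value}

In this section $G$ is a subcritical one-player game. The numbers $V_d(b)$ bound the value from above. For a lower bound, let Player~1 play for boundedly many steps, using only the sensor, and then stop and possibly name a certified set. Let $W(b)$ be the supremum of the probability that she names a set containing the current location. By Lemma~\ref{lem:sound},
\[
W\le V\le V_d\qquad\text{for all }d.
\]
Extend $W$ homogeneously to nonnegative vectors. It is monotone and continuous, and $W(b)=1$ for every distribution $b$ with a certified support.

Suppose that a procedure using only readings and coins starts from $b$ and may stop with one of finitely many announcements $z$. If $\mu_z(t)\ge0$ is at most the probability of stopping in $t$ with announcement $z$, then
\begin{equation}\label{eq:dp}
W(b)\ge\sum_zW(\mu_z).
\end{equation}
Indeed, Player~1 can cut the procedure off after many steps, and after announcement $z$ continue with a strategy that is nearly optimal for $\mu_z$.

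Our goal is to show $\lim_dV_d=W$. The \emph{payoff vector} of a strategy lists its winning probabilities from all locations. Let $\cP_d\subseteq[0,1]^L$ be the closure of the set of payoff vectors of pure $d$-assisted strategies, and let $\cP=\bigcap_d\cP_d$. The sets $\cP_d$ are compact and decreasing, so $\lim_dV_d(b)=\max_{\alpha\in\cP}\sum_sb(s)\alpha(s)$.

\emph{Assume, for a contradiction, that this maximum exceeds $W(b)$ for some $b$.} We find a place where a perturbed version of the gap is largest, and then show that Player~1 can do better there.

\bpara{The perturbed gap.}
The \emph{level} of a nonempty set $B$ is $\lev(B)=\max_{\alpha\in\cP}\min_{s\in B}\alpha(s)$. Let $\Lambda$ be the finite set of all levels. For $\eta>0$ define
\[
\psi(x)=x+\eta\Big(x^2+\sum_{u\in\Lambda}\max(x-u,0)\Big),
\qquad
\Gamma=\max_{b,\ \alpha\in\cP}\Big(\sum_sb(s)\psi(\alpha(s))-W(b)\Big),
\]
where $b$ ranges over distributions. On $[0,1]$ the function $\psi$ is strictly increasing and strictly convex, and $\psi(x)\ge x$. By our assumption we can fix $\eta$ so small that $\Gamma>\psi(1)-1>0$. A pair $(b,\alpha)$ that attains $\Gamma$ is \emph{extremal}.

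\bpara{Plans.}
A \emph{plan} of depth $m$ consists of a pure strategy for $m$ steps that uses only the readings, a vector $\beta_y\in\cP$ for every sequence $y$ of $m$ readings, and a function $Z$ on the histories of length $m$. We require $0\le Z\le\beta_Y(X_m)$, where $Y=(Y_1,\ldots,Y_m)$. By~(\ref{eq:dp}) and the definition of $\Gamma$, every distribution $b$ satisfies
\begin{equation}\label{eq:plan}
W(b)+\Gamma\ \ge\ \E_b\,\psi(\beta_Y(X_m))\ \ge\ \E_b\,\psi(Z).
\end{equation}

Plans arise as limits. Let $\sigma_d$ be a pure $d$-assisted strategy for infinitely many $d$, and fix $m$. Let $M^d_j$ be the conditional probability of $\Phi$ under $\sigma_d$ given the history of length $j$. For $d>m$, the first $m$ letters depend only on the readings. Along a subsequence this part of the strategy is constant, and $M^d_0,\ldots,M^d_m$ converge on all histories to a martingale $M_0,\ldots,M_m$. Put $Z=M_m$. For each $y$ and each possible last location, choose a history with readings $y$ and that last location on which $Z$ is largest. Lemma~\ref{lem:merge}, with $i=0$, merges the histories chosen for $y$ into a vector of $\cP_{d-m}$. Let $\beta_y$ be a limit point of these vectors. The result is a plan, which we call a \emph{limit plan}.

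\begin{lemma}\label{lem:flat}
Let $(b,\alpha)$ be extremal, and let the payoff vectors of the $\sigma_d$ converge to $\alpha$. In every limit plan, $M_0=\dots=M_m=\beta_Y(X_m)=\alpha(X_0)$ on all histories from the support of $b$.
\end{lemma}
\begin{proof}
We have $M_0=\alpha(X_0)$, so Jensen's inequality gives $\E_b\psi(Z)\ge\E_b\psi(M_0)=W(b)+\Gamma$. Hence equality holds here and in~(\ref{eq:plan}). The claim follows because $\psi$ is strictly increasing and strictly convex.
\qed
\end{proof}

\begin{lemma}\label{lem:tight}
There are a class $D$ and a distribution $b'$ on $D$ such that $u=\lev(D)$ satisfies $W(b')=\psi(u)-\Gamma$ and $0<u<1$.
\end{lemma}
\begin{proof}
Take an extremal pair $(b,\alpha)$, with $B$ the support of $b$, and a limit plan of depth $N$ as in Lemma~\ref{lem:flat}. Fix the readings. By Lemma~\ref{lem:chain}, applied to the family of all nonempty sets, the resulting word has a prefix $we$ such that $(w,e)$ is a move from $B$. Lemma~\ref{lem:flat}, applied at depth $|we|$, gives $\beta\in\cP$ with $\beta(t)=\alpha(s)$ whenever $s\in B$ and $t\in s\cdot we$. Note that $s\cdot we=s\cdot we^j$ for all $j\ge1$. Every class $D$ of the move is contained in some $s\cdot we$, so $\beta$ has a constant value $\beta_D$ on $D$.

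Let $\omega_D$ be the minimum of $W$ over the distributions on $D$. By the definition of $\Gamma$,
\begin{equation}\label{eq:omega}
\omega_D+\Gamma\ge\psi(\lev(D))\ge\psi(\beta_D).
\end{equation}
Run the identification for $(w,e)$ from $b$, and let $x_D$ be the probability that it names $D$ correctly. Then $\sum_Dx_D\ge1-2\delta$, and $W(b)\ge\sum_Dx_D\omega_D$ by~(\ref{eq:dp}). The value of $\beta$ at the final location is $\alpha(X_0)$, so $W(b)+\Gamma\le\sum_Dx_D\psi(\beta_D)+2\delta\psi(1)$. Therefore
\[
\sum_Dx_D\big(\omega_D+\Gamma-\psi(\beta_D)\big)\le2\delta\psi(1).
\]
As $\delta$ is arbitrary, equality holds throughout~(\ref{eq:omega}) for some $D$.

If $u=0$, then $\omega_D=-\Gamma<0$, which is impossible. If $u=1$, then $D$ is certified by Lemma~\ref{lem:complete}. This gives $\omega_D=1$ and $\Gamma=\psi(1)-1$, contrary to the choice of $\eta$.
\qed
\end{proof}

\bpara{Tight sets.}
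Fix this $u$, and put $v=\psi(u)-\Gamma$ and $\cF=\set{B\mid\lev(B)\ge u}$. The family $\cF$ is closed under nonempty subsets, and $W(b)\ge v$ for every distribution $b$ on a member of $\cF$. Call $B\in\cF$ \emph{tight} if $W(b)=v$ for some distribution $b$ whose support is exactly $B$. Call it \emph{slack} otherwise.

Playing a word of a class $D$ turns any distribution on $D$ into one with support $D$, and by~(\ref{eq:dp}) this does not increase $W$. So the class of Lemma~\ref{lem:tight} is tight, and $W>v$ for \emph{all} distributions on a slack class.

Since $u\in\Lambda$, the function $\psi(x)-\eta\max(x-u,0)$ is convex and increasing. Hence there is a constant $c_1>0$ such that
\begin{equation}\label{eq:kink}
\psi(x)\ge\psi(u)+c_1(x-u)+\tfrac{\eta}{2}|x-u|\qquad(0\le x\le1).
\end{equation}
Thus a plan gives more than $v$ if $Z$ deviates from $u$ and any expected loss is small compared with the expected deviation. The next lemma finds such a plan at the end of a chain.

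\begin{lemma}\label{lem:exit}
Every tight class $D$ has an $(L,\cF)$-chain to a slack set.
\end{lemma}
\begin{proof}
An \emph{$h$-exit} consists of a finite path $\pi$ from $D$ to a location $s$, and a plan of depth at least $h$, subject to two conditions. First, $\pi$ followed by any $h$ steps of the plan from $s$ is $\cF$-guarded from $D$. Second, $\E_s|Z-u|>0$. The \emph{ratio} of the exit is
\[
\frac{\E_s(Z-u)}{\E_s|Z-u|}\in[-1,1].
\]

\para{Step 1: for every $h$ there is an $h$-exit with a nonnegative ratio.}
By compactness, there are $0<\gamma<\min(u,1-u)$ and $d_0$ such that $\cF$ contains every nonempty set on which some vector of $\cP_{d_0}$ is at least $u-\gamma$. Let $b$ witness that $D$ is tight, and take $\alpha\in\cP$ with $\alpha\ge u$ on $D$. By the definition of $\Gamma$, the pair $(b,\alpha)$ is extremal and $\alpha=u$ on $D$. Take pure $d$-assisted strategies $\sigma_d$ whose payoff vectors converge to $\alpha$.

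Put $m=h+2N$. Call a history of $\sigma_d$ \emph{calm} if $|M^d-u|<\gamma$ on it and on all its extensions by at most $m$ steps. By Lemma~\ref{lem:flat}, we can pass to a subsequence on which $d\ge d_0+m$ and all histories of length~0 from $D$ are calm. Fix $s_0\in D$. By L\'evy's law $M^d$ tends to 0 or~1, so from $s_0$ there is almost surely a first history that is not calm. By optional stopping, one such history $H_d$, of length $\tau\ge1$, satisfies $M^d(H_d)\ge M^d(s_0)$.

Extend $H_d$ by any $h$ steps of $\sigma_d$. We check that the path obtained is $\cF$-guarded from $D$. A window $S[i,j]$ is contained in $s_{i'}\cdot a_{i'}\ldots a_{j-1}$, where $i'=\min(i,\tau-1)$ and $j-i'\le m$. The history of length $i'$ is calm. So Lemma~\ref{lem:merge} gives a vector of $\cP_{d_0}$ that is at least $u-\gamma$ on this set, which therefore belongs to $\cF$. The sets $D\cdot a_0\ldots a_{j-1}$ with $j\le2N$ are treated in the same way, using the calm histories of length~0.

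Pass to a subsequence on which all $H_d$ end in the same location $s$, and take a limit plan of depth $m$ of the continuations of $\sigma_d$ after $H_d$. Then $\E_sZ\ge\lim_dM^d(s_0)=u$. Since no $H_d$ is calm, some history of the plan from $s$ has $|M_j-u|\ge\gamma$, so $\E_s|Z-u|>0$. Together with the path of any $H_d$ from the final subsequence, this plan is the required exit.

\para{Step 2: a nearly best exit loses little on each of its early branches.}
Let $\rho_h$ be the supremum of the ratios of $h$-exits. This sequence is nonincreasing, and by Step~1 it has a limit $\rho\ge0$. Every history of length at most $N$ of a plan has probability at least $c_0=(p\cdot\min_{s,t}\un(s)(t))^N$ from its first location. Fix one witnessing distribution for each tight set, and let $c_2$ be the least positive entry of these finitely many distributions. Choose
\[
0<\delta<\frac{\eta c_0c_2}{4c_1}.
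\]
Then choose $h$ with $\rho_h\le\rho+\delta$, and an $(h+N)$-exit with ratio at least $\rho-\delta$. Let $\pi$ be its path and $s$ the last location of $\pi$.

For a history $H$ of its plan from $s$, of length at most $N$, put
\[
\zeta_H=\E(Z-u\mid H),\qquad\xi_H=\E(|Z-u|\mid H),\qquad f_H=(\rho+\delta)\xi_H-\zeta_H .
\]
These are martingales in $H$. Write $\xi>0$ for the value of $\xi_H$ at length~0. If $\xi_H>0$, then $\pi$ extended by $H$, with the remainder of the plan, is an $h$-exit. If $\xi_H=0$, then $\zeta_H=0$. So $f_H\ge0$ in both cases. At length~0 we have $f_H\le2\delta\xi$. It follows that every $H$ satisfies
\begin{equation}\label{eq:loss}
\zeta_H\ge-f_H\ge-2\delta\xi/c_0 .
\end{equation}

\para{Step 3: the chain.}
Since $\xi_H$ is a martingale, there is a history of length $N$ all of whose prefixes $H$ satisfy $\xi_H\ge\xi$. Append its path to $\pi$ and apply Lemma~\ref{lem:chain}. We obtain an $(L,\cF)$-chain from $D$ to a window $B'=S[i,j]\in\cF$ that lies within the appended part.

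Let $H$ be the prefix that ends at position $j$, and let $t^*\in B'$ be its last location. For every $t\in B'$ choose a history $H_t$ from $s$ that has the same readings as $H$ and ends in $t$, with $H_{t^*}=H$. The remainders of the plan after these histories share their strategy and their vectors $\beta_y$. So they form a single plan, whose function $Z$ from $t$ is the one after $H_t$. By~(\ref{eq:plan}), (\ref{eq:kink}) and~(\ref{eq:loss}), every distribution $b'$ on $B'$ satisfies
\[
W(b')\ \ge\ v+\sum_tb'(t)\big(c_1\zeta_{H_t}+\tfrac\eta2\xi_{H_t}\big)
\ \ge\ v+\xi\Big(\frac{\eta\,b'(t^*)}{2}-\frac{2c_1\delta}{c_0}\Big).
\]
If $B'$ were tight, its witness would have $b'(t^*)\ge c_2$, and the right-hand side would exceed $v$. So $B'$ is slack.
\qed
\end{proof}

\begin{theorem}\label{thm:value}
In every subcritical one-player game with a parity objective, $W=V=\lim_dV_d$. Given such a game, a rational initial distribution and a rational $\epsilon>0$, the value can be computed up to an additive error $\epsilon$.
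\end{theorem}
\begin{proof}
We complete the argument by contradiction. Start from a distribution $b$ on a tight class with $W(b)=v$. Player~1 repeatedly runs the attempt, with parameter $\delta$, for the chain that Lemma~\ref{lem:exit} assigns to her current tight class. After an abandoned attempt she runs the identification, the $l$-th time with parameter $\delta2^{-l}$, and the class it names becomes her current class. She stops when an attempt succeeds, when a slack class is named, or when an identification gives up. She announces the reason and the class concerned.

There is at most one success, so a fault has probability at most $3\delta$, as in Lemma~\ref{lem:sound}. Without a fault she almost surely stops, for one of the first two reasons. Let $\mu_z(t)$ be the probability of stopping in $t$ with announcement $z$ and without a fault. Consider a nonzero $\mu_z$ and normalize it. If a slack class was named, we get a distribution on that class. If an attempt succeeded, Lemma~\ref{lem:attempt} shows that we get a distribution on a slack set in which every location of that set has probability at least $c$.

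These conditions define finitely many compact sets of distributions. The sets do not depend on $\delta$, and $W>v$ on them. Hence $W\ge v'$ on them for some constant $v'>v$. By~(\ref{eq:dp}) we get $v=W(b)\ge(1-3\delta)v'$, which is false for small $\delta$. This proves $W=\lim_dV_d$.

For the algorithm, restrict the definition of $W(b)$ to $d$ steps. The resulting number is a maximum over finitely many pure strategies, so it is computable by Lemma~\ref{lem:exp}, and it increases to $W(b)$. Compute it together with $V_d(b)$ for $d=1,2,\ldots$, and stop when the two differ by at most $\epsilon$.
\qed
\end{proof}

\begin{corollary}\label{cor:pos}
Let $R$ be the set of locations $t$ such that $\set{t}$ is certified.
\begin{enumerate}
\item In a subcritical game with fixed supports, Player~1 wins positively from a location iff some path leads from it to $R$. This can be decided in EXPTIME.
\item Fix the transitions, priorities and initial location of a one-player game, and let its sensor tend to the identity through positive sensors. The value then tends to the optimal probability of reaching $R$ under perfect observation.
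\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:qual}, every certified set is contained in $R$. Positive winning in $G$ implies $W=V>0$ in $G_0$, so $R$ is reachable. Conversely, Player~1 can play the letters of a path to some $t\in R$ and then use the strategy of Lemma~\ref{lem:sound} for $\set{t}$.

For the second item, the game is eventually subcritical, and $W$ is at most the stated probability. That probability is approached by strategies with a bounded horizon. Player~1 can run such a strategy on her readings, and the probability of a wrong reading within the horizon tends to~0.
\qed
\end{proof}

\section{Lower Bounds}

Both of our reductions produce one-player games with three \emph{start locations}: the initial location $\iota$, a location $\top$ of priority~2, and a location $\bot$ of priority~1. All locations other than $\top$ and $\bot$ have priority~3. The \emph{absorbing variant} of such a game is obtained by making $\bot$ absorbing. Its parity objective is the B\"uchi objective for $\top$.

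We call the game \emph{good} if Player~1 wins it almost surely and wins its absorbing variant limit-surely. We call it \emph{bad} if it has value~0 and, in the absorbing variant, $\top$ cannot be reached limit-surely. The absorbing variant of a bad game also has value~0. Fix rationals $0<p\le1/2$ and $0<q<1/2$.

\begin{lemma}\label{lem:undec}
If $q\ge p/(1+p)$, no algorithm separates the good games of $\cK(p,q)$ from the bad ones.
\end{lemma}
\begin{proof}
Take an automaton as in Theorem~\ref{thm:pfa}, with state set $Q$. Let $\rej(w)$ be the probability that it rejects $w$, and let $r=\inf_w\rej(w)$. The game has the three start locations, the locations in $Q$, and locations $\live$ and $\dead$. Its letters are those of the automaton together with $\mathsf{commit}$ and $\mathsf{reset}$.
\begin{itemize}
\item From a start location, every letter leads to $\live$ or to the initial state of the automaton, each with probability $1/2$.
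\item A letter of the automaton acts on $Q$ as in the automaton. It keeps $\live$ with probability $p$ and otherwise changes it to $\dead$. It keeps $\dead$.
\item Outside the start locations, $\mathsf{reset}$ leads to $\iota$. The letter $\mathsf{commit}$ leads from $\live$ to $\top$, from rejecting states to $\bot$, and from accepting states and $\dead$ to $\iota$.
\end{itemize}
Encode $\live$ by the zero string, the states in $Q$ by strings of weight one, and the other four locations by strings of weight two. Unused strings are unreachable. The sensor flips every bit with probability $p/(1+p)$. For $s\in Q$ we then have $\un(s)(y)\ge p\cdot\un(\live)(y)$, with equality for $y=\live$.

A \emph{round} runs from one start location to the next, so the letters determine the rounds. Fix the letters of a round that plays a word $w$ of the automaton and then commits, and fix the readings $y_0,\ldots,y_{|w|}$ before the commit. Up to a common factor that comes from the strategy, the probabilities of seeing this and ending in $\top$, respectively $\bot$, are
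\[
\tfrac12\,p^{|w|}\prod_i\un(\live)(y_i)
\qquad\text{and at least}\qquad
\tfrac12\,\rej(w)\,p^{|w|+1}\prod_i\un(\live)(y_i).
\]
Hence, given the past, a round ends in $\bot$ with at least $pr$ times the probability that it ends in $\top$.

Suppose that $r>0$. By the conditional Borel--Cantelli lemma, infinitely many visits to $\top$ almost surely imply infinitely many visits to $\bot$. Moreover, $\top$ is reached before $\bot$ with probability at most $1/(1+pr)$. So the game is bad.

Suppose that $r=0$, and choose words $w_j$ with $\rej(w_j)\le\delta2^{-j}$. Player~1 repeats rounds with $w_j$, and resets unless all readings of the round are $\live$. When they are, she commits and moves on to $w_{j+1}$. At a commit, relative to the probability of $\live$, the set $Q$ has weight $p$, the rejecting states have weight $p\cdot\rej(w_j)$, and $\dead$ has weight at most $\sum_{l\ge1}(1-p)p^l=p$. So the $j$-th commit leads to $\top$ with probability at least $1/2$, and to $\bot$ with probability at most $\delta2^{-j}$. Almost surely $\top$ is visited infinitely often and $\bot$ finitely often, and with probability at least $1-\delta$ the location $\bot$ is never visited. So the game is good.
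\qed
\end{proof}

\begin{lemma}\label{lem:hard}
If $q<p/(1+p)$, it is EXPTIME-hard to separate the good games of $\cK(p,q)$ from the bad ones.
\end{lemma}
\begin{proof}
We reduce from acceptance by alternating polynomial-space machines~\cite{CKS81}. We may assume that all branches halt, that configurations are words of length $m$, and that every non-halting configuration has successors numbered 0 and~1. Each symbol of a successor is determined by its number and by the three symbols around the same position.

\para{The game.}
From a start location, Player~1 writes blocks. A block is a command from $\set{0,1,\mathsf{copy}}$ followed by a configuration. The first block must be 0 followed by the initial configuration. Every later configuration should be the successor, or the copy, indicated by its command. The location stores the information needed to check the format, the kind of the last configuration, a bit, and a checker.

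Every command 0 or~1 redraws the bit with a fair coin. After a universal configuration, such a command must equal the old bit. The checker, when idle, tosses a fair coin at each position of a configuration. On heads it stores the position and the three symbols around it, verifies that position in the next block, and becomes idle again.

Any violation, and any rejecting configuration, leads to a location $\mathsf{stuck}$. An accepting configuration leads to a location $\mathsf{done}$. These two locations can be left only by a special letter $\#$, which leads from $\mathsf{done}$ to $\top$ and from every other location to $\bot$. The game has polynomial size and uses only fair coins. We pad the number of locations to a power of two and flip every bit with probability $q$.

\para{The machine accepts.}
Under any delay, Player~1 can copy a configuration until she has learned the bit, and otherwise follow an accepting strategy. She visits $\top$ infinitely often and never visits $\bot$. From an arbitrary set she first plays $\#$. By Theorem~\ref{thm:qual} the family of all nonempty sets is stable, and with Lemma~\ref{lem:almost} we conclude that the game is good.

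\para{The machine rejects.}
Put $d=3(m+1)$. We claim that no pure $d$-assisted strategy leads almost surely from a start location to a later visit of $\top$ without entering $\bot$. Such a strategy never reaches $\mathsf{stuck}$ on the way. Suppose that it writes a wrong symbol at time $j$ in some history. Keep the readings, and keep the locations up to time $j-d$. Let all later coins of the checker show tails, except the one at the same position of the preceding block. The checker is idle by then, and the letters up to time $j$ are unchanged. So $\mathsf{stuck}$ is reached with positive probability, a contradiction. Hence the strategy writes only correct blocks. With positive probability the bits follow a strategy that refutes acceptance, and then $\mathsf{done}$ is never reached. This proves the claim.

By the claim and Lemma~\ref{lem:mdp}(1), $\top$ cannot be reached limit-surely in the absorbing variant. If the game had a positive value, some set would be certified, by Corollary~\ref{cor:pos}. Lemmas~\ref{lem:sound} and~\ref{lem:mdp}(2) would then give a pure $d$-assisted strategy that wins $\Phi_2$ almost surely after some history. Its continuation after a visit to $\top$ contradicts the claim. So the game is bad.
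\qed
\end{proof}

Theorems~\ref{thm:qual} and~\ref{thm:value}, Corollary~\ref{cor:pos} and the last two lemmas give our main result, which is summarized in Table~\ref{tab:summary}.

\begin{theorem}\label{thm:main}
Let $0<p\le1/2$ and $0<q<1/2$ be rational. Consider the class $\cK(p,q)$ of games with fixed supports, nonzero transition probabilities at least $p$, and independent bit flips with probabilities in $(0,q]$. The following assertions hold, whether or not Player~2 is all-powerful:
\begin{enumerate}
\item \emph{(Below the threshold).} If $q<p/(1+p)$, then almost-sure, limit-sure and positive winning for parity objectives are EXPTIME-complete. So are limit-sure winning for reachability objectives and positive winning for B\"uchi objectives. The parity value of one-player games can be approximated to any precision.
\item \emph{(At and above the threshold).} If $q\ge p/(1+p)$, then all these decision problems are undecidable, already for one-player games. The B\"uchi value of one-player games cannot be approximated within any additive error less than $1/2$.
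\end{enumerate}
\end{theorem}

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|c|}
\cline{2-3}
\multicolumn{1}{l|}{} & $q<p/(1+p)$ & $q\ge p/(1+p)$\\
\hline
Limit-sure reachability & EXPTIME-complete & Undecidable\\
\hline
Positive B\"uchi & EXPTIME-complete & Undecidable\\
\hline
Almost-sure, limit-sure and positive parity & EXPTIME-complete & Undecidable\\
\hline
B\"uchi and parity values (one player) & Approximable & Not approximable\\
\hline
\end{tabular}
\end{center}
\caption{Games with fixed supports, nonzero transition probabilities at least $p$, and bit-flip probabilities in $(0,q]$.}\label{tab:summary}
\end{table}

\section{Conclusion}

For games with fixed supports and bit-flip noise, we located the point at which synthesis for parity objectives becomes undecidable. Below $q=p/(1+p)$, a noisy sensor can do the work of exact observations with an unbounded delay. The qualitative answers then do not depend on the numerical probabilities, and one-player values can be approximated. The hard instances have flip probability exactly $p/(1+p)$. Since $p$ can be arbitrarily small, no fixed positive noise level is low enough for all systems.

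Our results have limits that suggest further work. They do not cover an adversary who can disable transitions, or specifications given by an automaton whose state the sensor does not read. The strategies we construct use unbounded memory. Finally, the proof of Theorem~\ref{thm:value} relies on compactness and gives no rate of convergence, so we obtain no complexity bound for approximating the value.

\end{document}
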